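\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathrsfs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ll}{\mathscr L}
\newcommand{\Ha}{\mathscr H}
\DeclareMathOperator{\INT}{int}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\numberwithin{equation}{section}

\title{A short proof of the Boarotto--Caravenna--Rossi--Vittone theorem\\ on the boundary of the evoluted set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Lipschitz vector field on $\R^n$, acting for a finite time, sweeps an initial set $S$ over a region called its evoluted set. Boarotto, Caravenna, Rossi and Vittone proved that this region has Lebesgue negligible boundary, provided that $\partial S$ is negligible and $S$ has positive upper density at $\Ha^{n-1}$-almost every point of $\partial S$. We give a shorter proof, which follows one density point of the boundary backwards along its trajectory.
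\end{abstract}

\section{Introduction}

When the initial state of a control system is only known to lie in a set $S\subset\R^n$, one would like to know which regularity properties of $S$ pass to the attainable set. A basic model is $\dot x=u\,v(x)$, where $v$ is a Lipschitz vector field and the control $u$ takes values in $[0,1]$. If $\Phi_\tau$ denotes the flow of $v$, the states attainable at time $t\geq0$ form the \emph{evoluted set}
\[
S^t:=\bigcup_{\tau\in[0,t]}\Phi_\tau(S).
\]
For $t<0$, the union is taken over $[t,0]$. Control problems for the continuity equation \cite{DMR} lead to the following question:

\medskip
\emph{For which initial sets $S$ is $\partial(S^t)$ negligible, i.e.\ of Lebesgue measure zero?}
\medskip

It is not enough that $\partial S$ be negligible, see \cite{BR} and \cite[Example~8]{BCRV}. Boarotto, Caravenna, Rossi and Vittone found a general sufficient condition, expressed through the following notion. We write $\Ll^n$ for the Lebesgue outer measure and $\Ha^k$ for the $k$-dimensional Hausdorff measure.

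\begin{defi}[Lebesgue point]
A point $x\in\R^n$ is a \emph{Lebesgue point} of a set $A\subset\R^n$ when
\[
\frac{\Ll^n(A\cap B(x,r))}{\Ll^n(B(x,r))}\longrightarrow 1\qquad\text{as }r\to0^+.
\]
\end{defi}

The purpose of this note is to give a short proof of their result \cite[Theorem~1]{BCRV}, in its full generality.

\begin{thm}\label{t-main}
Let $v$ be a globally Lipschitz vector field on $\R^n$, let $S\subset\R^n$, and set
\[
N:=\{x\in\partial S:\ x\text{ is a Lebesgue point of }\R^n\setminus S\}.
\]
Assume that $\Ll^n(\partial S)=0$ and $\Ha^{n-1}(N)=0$. Then $\Ll^n(\partial(S^t))=0$ for all $t\in\R$.
\end{thm}

The proof consists of one observation: \emph{every Lebesgue point of $\partial(S^t)$ lies on a trajectory issuing from $N$}. These trajectories fill no volume, so Lebesgue's density theorem gives the result.

The earlier approaches compare with ours as follows.
\begin{itemize}
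\item Duprez, Morancey and Rossi \cite{DMR} treated $C^1$ fields and bounded open sets with a uniform interior cone condition. They push the cones forward, and then use Lebesgue's theorem at the boundary points of the evoluted set.
\item Boarotto and Rossi \cite{BR} treated bounded $C^{1,1}$ domains, by tracking the normal to the boundary.
\item The proof of Theorem~\ref{t-main} in \cite{BCRV}, the only earlier one that we know, also moves sets forward. It first shows that bi-Lipschitz maps preserve Lebesgue points, that closed sets have closed evoluted sets, and that $\partial(S^t)\subset(\partial S)^t$. It then splits $\partial S$ into two parts and covers $\partial(S^t)$ by $N^t$ and the auxiliary set $(\partial S\setminus N)^t\setminus(\INT S)^t$, to which the density theorem is applied.
\item Here we apply the density theorem to the closed set $\partial(S^t)$ itself, and move a single point backward. The evoluted sets of $\overline S$, $\INT S$, $\partial S$ and $\partial S\setminus N$ are no longer needed, nor are the inclusions among them. The topological part reduces to minimizing a continuous function on $[0,t]$, and the measure-theoretic part to one inequality.
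\end{itemize}

We keep two ingredients of \cite{BCRV}: the negligibility of $N^t$, and the comparison of volumes under a bi-Lipschitz map that underlies Proposition~11 there. Both are derived below, and no result of \cite{BCRV} is assumed. Using Lebesgue's theorem directly on $\partial(S^t)$ is in the spirit of \cite{DMR}. It also recalls the classical proof that any union of nondegenerate balls is measurable; see \cite{BK} for results of that kind.

Section~\ref{s-prel} lists the standard facts that we use. Section~\ref{s-main} contains the proof of Theorem~\ref{t-main}, and shows that the same argument covers any bounded set of times.

\section{Definitions and preliminary results}\label{s-prel}

We denote by $\overline A$, $\INT A$ and $\partial A$ the closure, interior and boundary of $A\subset\R^n$, and by $B(x,r)$ the open ball. For measurable $A$, a point $x$ is a Lebesgue point of $A$ exactly when $\Ll^n(B(x,r)\setminus A)=o(r^n)$ as $r\to0^+$. Sets with negligible boundary are measurable.

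We use two textbook results, see \cite[Sections~1.7, 2.2 and~2.4]{EG}:
\begin{enumerate}
\item[(a)] almost every point of a closed set $E\subset\R^n$ is a Lebesgue point of $E$ (Lebesgue's density theorem);
\item[(b)] if $F:\R^n\to\R^n$ is $\lambda$-Lipschitz, then $\Ll^n(F(A))\leq\lambda^n\Ll^n(A)$ for all $A\subset\R^n$.
\end{enumerate}

Throughout, $v$ has Lipschitz constant $L$, and $\tau\mapsto\Phi_\tau(x)$ is the solution of $\dot y=v(y)$ with $y(0)=x$. The flow is jointly continuous in $(\tau,x)$, and the inverse of $\Phi_\tau$ is $\Phi_{-\tau}$. Given $t\geq0$, Gr\"onwall's inequality shows that
\begin{equation}\label{e-lip}
\Phi_\tau\text{ is $\lambda$-Lipschitz for }|\tau|\leq t,\qquad\text{where }\lambda:=e^{Lt}.
\end{equation}

The next fact is also standard, cf.\ \cite[(4.2)]{BCRV}. We include a direct proof for completeness.

\begin{lemma}\label{l-tube}
If $N\subset\R^n$ satisfies $\Ha^{n-1}(N)=0$, then $\Ll^n(N^t)=0$ for all $t\geq 0$.
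\end{lemma}

\begin{proof}
By countable subadditivity we may take $N$ bounded, so that the trajectories from $N$ have speed at most some $M$ on $[0,t]$. For $x\in N$ and $0<r\leq1$, the set $B(x,r)^t$ is covered by the balls of radius $(\lambda+M)r$ centered at $\Phi_{kr}(x)$, for $k=0,\dots,\lfloor t/r\rfloor$. There are at most $(t+1)/r$ of them, so $\Ll^n(B(x,r)^t)\leq Cr^{n-1}$ with $C$ independent of $x$ and $r$. Finally, $\Ha^{n-1}(N)=0$ allows us to cover $N$ by such balls $B(x_i,r_i)$ with $\sum_i r_i^{n-1}$ arbitrarily small.
\end{proof}

\section{Proof of the main result}\label{s-main}

\begin{proof}[Proof of Theorem~\ref{t-main}]
Replacing $v$ by $-v$ if necessary, let $t\geq0$. Set $E:=\partial(S^t)$, and let $p\in E$ be a Lebesgue point of $E$. By (a) and Lemma~\ref{l-tube}, it suffices to show that $p\in N^t$.

Choose $\tau\in[0,t]$ so that $x:=\Phi_{-\tau}(p)$ is as close as possible to $S$. Then $x\in\overline S$, because \eqref{e-lip} gives
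\begin{equation}\label{e-dist}
\dist(x,S)=\min_{\sigma\in[0,t]}\dist(\Phi_{-\sigma}(p),S)
\leq\lambda\inf_{\sigma\in[0,t]}\dist(p,\Phi_\sigma(S))=\lambda\dist(p,S^t)=0.
\end{equation}
The set $\Phi_\tau(\INT S)$ is an open subset of $S^t$, so it does not meet $E$. Hence $\Phi_\tau$ maps $B(x,r)\cap\INT S$ into $B(p,\lambda r)\setminus E$. Using $\Ll^n(\partial S)=0$ and applying (b) to $\Phi_{-\tau}$, we get
\begin{equation}\label{e-vol}
\Ll^n(B(x,r)\cap S)=\Ll^n(B(x,r)\cap\INT S)\leq\lambda^n\Ll^n(B(p,\lambda r)\setminus E)=o(r^n).
\end{equation}
Thus $x$ is a Lebesgue point of $\R^n\setminus S$, and in particular $x\notin\INT S$. Therefore $x\in N$ and $p=\Phi_\tau(x)\in N^t$.
\end{proof}

\begin{remark}
The hypothesis $\Ll^n(\partial S)=0$ enters only in \eqref{e-vol}, and $\Ha^{n-1}(N)=0$ only through Lemma~\ref{l-tube}. Finiteness of $t$ provides the constant $\lambda$ and the minimum in \eqref{e-dist}. For $t=+\infty$ the theorem is false, see \cite[Examples~9 and~10]{BCRV}.
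\end{remark}

The open time interval $(0,t)$ is handled by a separate case analysis in \cite[Corollary~17]{BCRV}. With the argument above, the shape of the set of times plays no role.

\begin{cor}
Let $v$ and $S$ be as in Theorem~\ref{t-main}, and let $J\subset\R$ be bounded. Then $S^J:=\bigcup_{\tau\in J}\Phi_\tau(S)$ has negligible boundary.
\end{cor}

\begin{proof}
Fix $t\geq0$ with $J\subset[-t,t]$. Repeat the proof with $E:=\partial(S^J)$, choosing $\tau$ in the compact set $\overline J$. The only new point is the inclusion $\Phi_\tau(\INT S)\subset S^J$. To check it, take $q\in\Phi_\tau(\INT S)$. Then $\Phi_{-\sigma}(q)\in\INT S$ for all $\sigma$ near $\tau$, hence for some $\sigma\in J$, so $q\in S^J$. We conclude that almost every point of $E$ lies in $N^t\cup N^{-t}$, which is negligible by Lemma~\ref{l-tube} applied to $v$ and to $-v$.
\end{proof}

\end{document}
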